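# Natural Actor-Critic Algorithms Without Random Actions For Average Cost Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient algorithms that use Monte Carlo returns are analysed under the hypothesis that every action is freshly drawn from the current policy. This article shows that it is enough for the actions to have the right frequencies. We give a natural actor-critic algorithm for finite average cost Markov Decision Processes that works under every action sequence whose counts, state by state, approximately match the policy. The sequence may be deterministic, correlated across states and time, or chosen by an adaptive adversary. The critic is then biased by an amount that does not vanish with more data, and no correction is applied. Nevertheless, the algorithm finds an $\epsilon$-optimal policy from a single trajectory of polynomial length. The only assumption on the dynamics is that a reference state is reached under every policy. The proof rests on a pathwise inequality: the biased natural gradient always retains half of the first-order progress of the exact one. A variant with function approximation is also analysed. Finally, we show that no other update direction is always safe, and that the update can converge to a suboptimal policy if the algorithm's count bonus is removed.

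**Keywords**

Actor-critic algorithms, natural policy gradient, Markov decision processes, deterministic perturbations, correlated exploration, Monte Carlo returns, reinforcement learning.

## 1 Introduction

A policy gradient algorithm varies its actions and correlates these variations with the costs that follow, see (Williams, 1992), (Marbach & Tsitsiklis, 2001) and (Kakade, 2001). The correlation measures the effect of an action because later actions are drawn independently of it, given their states. Without this independence, a good action can be blamed for the bad actions that tend to follow it. Global convergence results such as those of (Agarwal *et al.*, 2020) and (Agarwal *et al.*, 2021) obtain their Monte Carlo estimates from independently sampled actions.

In simulation optimization it has long been asked whether such randomness is needed. The random perturbations of (Spall, 1992) were replaced by cycles through a Hadamard matrix in (Bhatnagar *et al.*, 2003). This idea was brought to average cost Markov Decision Processes (MDPs) in (Abdulla & Bhatnagar, 2005), which is our starting point. There each state runs its own short cycle, and different states may run the same one. Orthogonality therefore separates the coordinates within a state, but it does not separate one state from another. The resulting cross terms do not appear in expansion (21) of that paper. This leaves a basic question: can an actor find an optimal policy when the experiments made in different states, and at different times, confound each other?

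The same question arises in current practice. Temporally correlated action noise is studied empirically in (Hollenstein *et al.*, 2024). In (Zhong *et al.*, 2022) and (Corrado & Hanna, 2023), which are closest to our setting, actions are selected adaptively so that their frequencies match the policy; the theory there concerns the distribution of the collected data. In (Peng *et al.*, 2019), uncorrected returns from a mixture of policies are used, with a justification based on a surrogate objective. The quasi-Monte Carlo method of (Arnold *et al.*, 2022) avoids the difficulty by randomizing so that each trajectory keeps its usual law. We know of no earlier convergence theorem for a Monte Carlo policy gradient method that assumes only correct action frequencies.

This paper proves such a theorem. Suppose there are $d$ state-action pairs, and that a reference state is reached in expected time at most $D$ under every policy. Theorem 1 shows that our algorithm is $\epsilon$-optimal after $\mathrm{poly}(d,D)\,\epsilon^{-4}$ transitions, up to logarithms, under any rule for choosing actions that passes a goodness-of-fit test on the counts. The guarantee is global. It needs no exploring starts, no lower bound on steady-state probabilities and no distribution mismatch coefficient. The algorithm can be run without generating any random number.

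The reason is as follows. Up to a baseline and martingale noise, a return is the sum of the true advantages $A_t,A_{t+1},\ldots$ of the actions taken (cf. (Pan & Schölkopf, 2024)). All terms after the first are bias. For a natural gradient step, however, the first-order gain is governed by
$$\sum_t A_t\sum_{m\ge t}A_m=\frac12\sum_tA_t^2+\frac12\Big(\sum_tA_t\Big)^2,$$
which no arrangement of the actions can make negative.

Descent alone does not give optimality. We exhibit a two-state MDP in which the plain natural gradient update eliminates the optimal action. The remedy is a logarithmic barrier on the state-action frequencies, whose gradient is placed inside the returns. Regularizers on frequencies have been used for other purposes in (Hazan *et al.*, 2019) and (Lee *et al.*, 2020), and bonuses have been used with policy gradients in (Agarwal *et al.*, 2020). We also need a quantitative form of the classical fact that a history-dependent rule shares its frequencies with a Markov policy, see (Derman & Strauch, 1966) and (Laroche *et al.*, 2022).

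Our subject is what Monte Carlo policy gradients require of their actions. Methods that estimate one-step transitions, such as that of (Jaksch *et al.*, 2010), do not suffer from this bias and have much smaller sample bounds. Our polynomial has large degree, and we have not tried to reduce it.

The setting and the form of the algorithm are given in §2, and the admissible action sequences in §3. The algorithm is specified in §4 and analysed in §5. Function approximation is treated in §6. In §7 we show that neither the bonus nor the natural gradient can simply be dropped, and §8 concludes.

## 2 Framework and General Algorithm

Let $S=\{1,\ldots,s\}$ be the state space and $U(i)$ the finite action set in state $i$. We write $z=(i,u)$ for a state-action pair and $d$ for the number of pairs. The transition probabilities are $p(z,j)$, the one-step costs are $K(z,j)\in[0,1]$, and $c(z)=\sum_jp(z,j)K(z,j)$. At time $t$ the state is $X_t$, the pair is $Z_t$, and the cost incurred is $K_t=K(Z_t,X_{t+1})$.

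A *scheduler* is any rule for choosing actions that does not foresee transitions. Formally, $Z_t$ is adapted to a filtration $\{\mathcal F_t\}$ with $P(X_{t+1}=j\mid\mathcal F_t)=p(Z_t,j)$. A scheduler may know the MDP, the algorithm and the entire past.

**Assumption (A):** There are a state $i_0$ and an integer $D\ge1$ such that $\tau=\min\{t\ge1:X_t=i_0\}$ satisfies $E\tau\le D$, from every initial state and under every scheduler.

It suffices to check this bound for deterministic stationary policies, by the theory of stochastic shortest paths (Bertsekas & Tsitsiklis, 1996, Chapter 2). Thus (A) follows from the irreducibility assumption of (Abdulla & Bhatnagar, 2005). It also covers finite horizon and discounted problems, when these are restarted at $i_0$. By repeated use of Markov's inequality, after any history,
$$P(\text{no visit to } i_0\text{ in the next }2Dm\text{ steps})\le2^{-m}.\tag{1}$$

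A randomized stationary policy (RSP) $\pi$ picks $u$ in state $i$ with probability $\pi(i,u)$. Under $\pi$ the pairs form a Markov chain with kernel $P_\pi(z,(j,v))=p(z,j)\pi(j,v)$. This chain has a unique stationary law $x_\pi$, with state marginal $q_\pi$. The average cost is $\lambda_\pi=x_\pi\cdot c$. Its minimum $\lambda^*$ is attained by a deterministic policy $\pi^*$.

For any cost function $f$ on pairs, define the differential cost and the *advantage* under $\pi$ by
$$h(i)=E^\pi_i\sum_{t<\tau}\big(f(Z_t)-x_\pi\cdot f\big),\qquad A(z)=f(z)-x_\pi\cdot f+\sum_jp(z,j)h(j)-h(i).\tag{2}$$
Then $h(i_0)=0$, and $A$ is *centred*, meaning that $\sum_u\pi(i,u)A(i,u)=0$ for all $i$. If the values of $f$ lie in an interval of length $r$, then $|h|\le Dr$ and $|A|\le2Dr$. Averaging (2) under $x_\sigma$ gives, for every RSP $\sigma$,
$$x_\sigma\cdot f-x_\pi\cdot f=x_\sigma\cdot A.\tag{3}$$
We write $\langle f,g\rangle_x=\sum_zx(z)f(z)g(z)$, with norm $\|\cdot\|_x$. By (3), moving $\pi$ to $\pi(1+\eta w)$, with $w$ centred, changes $x_\pi\cdot f$ by $\eta\langle w,A\rangle_{x_\pi}+o(\eta)$. The choice $w=-A$ is the natural gradient direction.

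The algorithm cuts a single trajectory, started at $i_0$, into batches. During a batch the actor holds an RSP $\pi$ and the scheduler chooses the actions. Counting time from the start of the batch, the batch ends at
$$T=\min\{t\ge n:X_t=i_0\}.$$
It thus consists of complete *cycles* between visits to $i_0$. Let $e(t)$ be the last instant of the cycle containing $t$, so that $X_{e(t)+1}=i_0$. Let $N(z)$ and $N(i)$ count the visits at times $0,\ldots,T-1$, and put $\hat x(z)=N(z)/T$.

Given one-step signals $g_t$ with batch mean $\bar g$, the critic averages the returns that follow each visited pair:
$$R_t=\sum_{m=t}^{e(t)}(g_m-\bar g),\qquad \hat Q(z)=\frac1{N(z)}\sum_{t:Z_t=z}R_t.\tag{4}$$
With $\hat V(i)=\sum_u\pi(i,u)\hat Q(i,u)$ and $\hat A(z)=\hat Q(z)-\hat V(i)$, the actor's next policy $\pi'$ is given by
$$\pi^+(z)=\pi(z)\big(1-\eta\hat A(z)\big),\qquad \pi'(i,\cdot)=\Gamma_i\big(\pi^+(i,\cdot)\big).\tag{5}$$
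The signals $g_t$, the values at unvisited pairs and the projections $\Gamma_i$ are specified in §4. The critic uses neither bootstrapping nor importance weights.

## 3 Construction of Action Sequences

Our only requirement on the scheduler concerns the counts at the end of a batch. Fix $\Delta\ge1$.

**Assumption (B):** The batch satisfies
$$\sum_{z=(i,u)}\Big(\sqrt{N(z)}-\sqrt{N(i)\pi(z)}\Big)^2\le\Delta.$$

We call such a batch *balanced*. The condition can be checked from the data, and it says nothing about the order of the actions.

**Quota rules.** Fix $\kappa\ge1$. On a visit to $i$, allow any action whose current counts satisfy
$$N(z)+1\le(N(i)+1)\pi(z)+\kappa.$$
Some action is always allowed, because the deficits $(N(i)+1)\pi(z)-N(z)$ sum to one over $U(i)$. The rule maintains $N(z)\le N(i)\pi(z)+\kappa$, so that $\sum_z|N(z)-N(i)\pi(z)|\le2\kappa d$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, every batch is balanced with $\Delta=2\kappa d$, however the choice among the allowed actions is made.

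Choosing the largest deficit gives a deterministic scheduler with $\kappa=1$ (cf. (Tijdeman, 1980)). Alternatively, one may follow a Hadamard cycle, coloured noise, a repeated action or an adversary, and overrule the proposal only when it breaks the quota.

**Independent sampling.** The usual scheduler is balanced with high probability when $\Delta$ is $d$ times a logarithmic factor. This follows from the argument for Lemma 3(iii) below, applied to $N(z)$ and its compensator $N(i)\pi(z)$.

## 4 Algorithm for Balanced Action Sequences

We call the algorithm BNAC, for Balanced Natural Actor-Critic. It has parameters $n,\eta,\mu,\nu$, and we write $B=\mu/\nu$.

**BNAC**

Start from the uniform policy $\pi(0)$. Obtain $\pi(k+1)$ from $\pi(k)$ by one batch of (4)-(5), with the following choices.

1. The signal is $g_t=K_t-b(\hat x(Z_t))$, where $b(y)=\mu/(y+\nu)$ is a count bonus.
2. For an unvisited pair, $\hat Q(z)=-B$.
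3. The map $\Gamma_i$ mixes its argument with the uniform law on $U(i)$. It uses the smallest mixing weight $\alpha_i\in[0,1]$ that makes all entries at least $\nu$.

Given $\epsilon,\delta\in(0,1)$, a positive integer $L$ and a sufficiently large absolute constant $C_0$, set
$$\ell=2DL,\qquad\Lambda=C_0d^3\ell^6,\qquad B=256D\Lambda,\qquad G=4\ell B,$$
$$\mu=\frac{\epsilon}{5\Lambda},\qquad\nu=\frac\mu B,\qquad\eta=\frac1{\Lambda G},\qquad n=\Big\lceil\frac{\Lambda\Delta}{\nu^2}\Big\rceil,\tag{6}$$
$$k_0=\lceil8G/\mu^2\rceil,\qquad k_1=\lceil k_0/\epsilon\rceil.$$
We take the least $L$ for which $16d^2nk_12^{-L}\le\delta$. Since $n$ and $k_1$ are polynomially bounded in $L$, we have $L=O(\log(2dD\Delta/(\epsilon\delta)))$.

The following consequences of (6) are used without comment:
$$\nu\le\frac1{2d},\quad\mu d\le1,\quad\eta G\le\frac12,\quad B\ge84\ell,\quad n\ge\frac{400d^3\ell^4\Delta}{\nu^2},\quad\log\frac2\nu\le L.$$

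## 5 Convergence Analysis

Define the martingale differences
$$\xi_t(j)=1\{X_{t+1}=j\}-p(Z_t,j)\quad(j\in S),\qquad\xi_t(0)=K_t-c(Z_t).$$
The first lemma holds on every sample path.

**Lemma 1** *Let $h$ and $A$ be given by (2) for any $\pi$ and $f$. Put $Y_t=\sum_{m=t}^{e(t)}A(Z_m)$. Then*
$$\sum_{m=t}^{e(t)}\big(f(Z_m)-x_\pi\cdot f\big)=h(X_t)+Y_t+\sum_{m=t}^{e(t)}\sum_{j\in S}h(j)\xi_m(j).\tag{7}$$
*Moreover, with sums taken over any one cycle,*
$$\sum_tA(Z_t)Y_t=\frac12\sum_tA(Z_t)^2+\frac12\Big(\sum_tA(Z_t)\Big)^2.\tag{8}$$

**Proof:** By (2), the $m$-th term on the left of (7) equals
$$A(Z_m)+h(X_m)-h(X_{m+1})+\sum_jh(j)\xi_m(j).$$
Sum over $m$ and use $h(X_{e(t)+1})=h(i_0)=0$. For (8), expand the square. $\square$

Some pairs may have very small probability, so we measure errors in the Hellinger distance $H(x,y)=\|\sqrt x-\sqrt y\|_2$. Recall that $H^2$ is jointly convex, that Markov kernels do not increase $H$, and that $\|x-y\|_1\le2H(x,y)$. Coordinatewise,
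$$|y-x|\le2\sqrt x\,|\sqrt y-\sqrt x|+(\sqrt y-\sqrt x)^2,\qquad y\le2x+2(\sqrt y-\sqrt x)^2.\tag{9}$$
With $H=H(x,y)$, the Cauchy-Schwarz and triangle inequalities then give, for any function $g$,
$$\sum|y-x|\,|g|\le2H\|g\|_x+H^2\|g\|_\infty,\qquad\big|\|g\|_y-\|g\|_x\big|\le H\|g\|_\infty.\tag{10}$$

**Lemma 2** *(i) For every RSP $\pi$ and every law $y$ on pairs, $H(y,x_\pi)\le16D^2H(y,yP_\pi)$.*

*(ii) For RSPs $\pi,\pi'$, let $\theta^2=\sum_iq_\pi(i)H^2(\pi(i,\cdot),\pi'(i,\cdot))$. Then $H(x_\pi,x_{\pi'})\le16D^2\theta$. If $A$ is the advantage of $f$ under $\pi$, then*
$$(x_{\pi'}-x_\pi)\cdot f\le\sum_zq_\pi(i)\big(\pi'(z)-\pi(z)\big)A(z)+320D^4\|A\|_\infty\theta^2.$$

**Proof:** (i) Let $\bar P=(2D)^{-1}\sum_{m=1}^{2D}P_\pi^m$. By (1), every row of $\bar P$ dominates $1/(4D)$ times the law of $(i_0,u)$ with $u\sim\pi(i_0,\cdot)$. Splitting off this common part and using convexity,
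$$H^2(y\bar P,x_\pi)\le\Big(1-\frac1{4D}\Big)H^2(y,x_\pi).$$
Also $H(y,yP_\pi^m)\le mH(y,yP_\pi)$, so convexity gives $H(y,y\bar P)\le2DH(y,yP_\pi)$. Therefore
$$H(y,x_\pi)\le2DH(y,yP_\pi)+\Big(1-\frac1{8D}\Big)H(y,x_\pi),$$
which is (i).

(ii) We have $(x_\pi P_{\pi'})(z)=q_\pi(i)\pi'(z)$, so $H(x_\pi,x_\pi P_{\pi'})=\theta$. The first claim follows from (i) applied to $\pi'$.

Put $g(i)=\sum_u(\pi'(z)-\pi(z))A(z)=\sum_u\pi'(z)A(z)$. Then $\|g\|_\infty\le\|A\|_\infty$ and $\|g\|_{q_\pi}\le2\|A\|_\infty\theta$. By (3), $(x_{\pi'}-x_\pi)\cdot f=q_{\pi'}\cdot g$. By (10),
$$(q_{\pi'}-q_\pi)\cdot g\le(64D^2+256D^4)\|A\|_\infty\theta^2.\qquad\square$$

We now fix one batch. Its policy is $\pi$, with $\pi\ge\nu$, and we write $x=x_\pi$, $q=q_\pi$ and $x'=x_{\pi'}$. Let $m_t(z)$ be the number of visits to $z$ in the current cycle, up to and including time $t$. Put
$$M(z,j)=\sum_{t<T}m_t(z)\xi_t(j),\qquad\bar N(j)=\sum_{t<T}p(Z_t,j).$$

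**Lemma 3** *Conditionally on the past, the following hold with probability at least $1-16d^2n2^{-L}$.*

*(i) Every cycle of the batch has length at most $\ell$, and hence $T\le2n$.*

*(ii) $|M(z,j)|\le\ell\sqrt{2LN(z)}$ for all $z$ and all $j\in S\cup\{0\}$, and $|\sum_{t<T}\xi_t(0)|\le2\sqrt{Ln}$.*

*(iii) $\big(\sqrt{N(j)}-\sqrt{\bar N(j)}\big)^2\le9L$ for all $j\in S$.*

*If these hold and the batch is balanced, then $H(\hat x,x)\le\nu$.*

**Proof:** We use two standard martingale bounds, both valid at stopping times.

- (Azuma-Hoeffding.) If the increments are bounded in absolute value by predictable numbers $m_t$, then $P(|M|\ge\sqrt{2Lw},\ \sum m_t^2\le w)\le2e^{-L}$.
- (Freedman, 1975.) If the increments are bounded in absolute value by one and $V$ is the sum of their conditional variances, then $P(|M|\ge\sqrt{2Lw}+L,\ V\le w)\le2e^{-L}$.

There are at most $n$ cycles, so by (1), statement (i) fails with probability at most $n2^{-L}$.

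Under (i), $\sum_tm_t(z)^2\le\ell\sum_tm_t(z)\le\ell^2N(z)$. Apply the first bound to each $M(z,j)$ with $w=\ell^2,2\ell^2,\ldots,2n\ell^2$, and to $\sum_t\xi_t(0)$ with $w=2n$. This gives (ii), outside a further event of probability at most $(8d^2n+2)e^{-L}$.

Since $X_T=X_0$, we have $N(j)-\bar N(j)=\sum_{t<T}\xi_t(j)$. The conditional variances sum to at most $\bar N(j)$. Apply the second bound with $w=1,\ldots,2n$. Outside a further event of probability at most $4dne^{-L}$,
$$|N(j)-\bar N(j)|\le\sqrt{2L(\bar N(j)+1)}+L\quad\text{for all }j.$$
The right side is at most $3L$ if $\bar N(j)\le L$, and at most $3\sqrt{L\bar N(j)}$ otherwise. Now (iii) follows from $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$.

Finally, let $y(z)=N(i)\pi(z)/T$. Balance gives $H^2(\hat x,y)\le\Delta/n$. Since $(\hat xP_\pi)(z)=\bar N(i)\pi(z)/T$, statement (iii) gives $H^2(y,\hat xP_\pi)\le9dL/n$. By Lemma 2(i),
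$$H(\hat x,x)\le16D^2\big(\sqrt\Delta+3\sqrt{dL}\big)/\sqrt n\le\nu.\qquad\square$$

Call the batch *good* if it is balanced and satisfies (i)-(iii). Lemmas 4-7 are deterministic statements about a good batch. In them, $h$ and $A$ are given by (2) for the policy $\pi$ and the cost
$$f(z)=c(z)-b(\hat x(z)).$$
This cost depends on the batch, which causes no difficulty because Lemma 3 does not involve $f$.

Both $f$ and $g_t$ take values in $[-B,1]$. Hence $|h|\le\ell B$ and $|\hat Q|\le2\ell B$, and each of $|A|$, $|\hat A|$ and $|\hat Q-h|$ is at most $G$. Note also that
$$\hat x\cdot b(\hat x)\le\mu d,\qquad\text{so}\qquad-1\le\bar g\le1.\tag{11}$$
We write $a=\|A\|_x$ and $\rho=\nu G=4\ell\mu$.

The estimate $\hat A$ need not be close to $A$. The next lemma gives what is needed in place of closeness.

**Lemma 4** *In a good batch, $\langle A,\hat A\rangle_x\ge a^2/4-18\rho^2$ and $\|\hat A\|_x\le\ell(a+2\rho)$.*

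**Proof:** Put $w(z)=\hat Q(z)-h(i)$. For a visited pair, let $Y(z)$ be the mean of $Y_t$ over its visits. We have $g_m=f(Z_m)+\xi_m(0)$. Thus (7) gives $w=Y+r$ on visited pairs, where
$$|r(z)|\le\frac{\big|M(z,0)+\sum_jh(j)M(z,j)\big|}{N(z)}+\ell\,|x\cdot f-\bar g|.$$
By Lemma 3(ii), the first term has $\hat x$-norm at most $(1+sG)\ell\sqrt{2Ld/n}\le\rho/10$. Also
$$|x\cdot f-\bar g|\le B\|x-\hat x\|_1+2\sqrt{L/n}\le2B\nu+2\sqrt{L/n}.$$
Together these give $\|r\|_{\hat x}\le\rho$.

Let $\hat a=\|A\|_{\hat x}$, so that $|\hat a-a|\le\rho$ by (10). Summing (8) over the cycles gives
$$\langle A,Y\rangle_{\hat x}\ge\hat a^2/2.$$
Since $A$ is centred and $\hat A-w$ depends only on the state, $\langle A,\hat A\rangle_x=\langle A,w\rangle_x$. By (10),
$$\langle A,w\rangle_x\ge\langle A,w\rangle_{\hat x}-2\rho a-\rho^2\ge\frac{\hat a^2}2-\rho\hat a-2\rho a-\rho^2\ge\frac{a^2}2-4\rho a-2\rho^2.$$
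The first claim follows from $4\rho a\le a^2/4+16\rho^2$.

By Cauchy-Schwarz and Lemma 3(i), $\|Y\|^2_{\hat x}\le T^{-1}\sum_tY_t^2\le\ell^2\hat a^2$. Centring does not increase the $x$-norm, so
$$\|\hat A\|_x\le\|w\|_x\le\|w\|_{\hat x}+\rho\le\ell(a+\rho)+2\rho\le\ell(a+2\rho).\qquad\square$$

Lemma 4 bounds a sum over states whose individual terms may be negative. A projection could spoil the bound by suppressing the positive terms. We show that the bonus confines the projection to states of small total probability.

**Lemma 5** *In a good batch, $\alpha_i\le2d\eta\rho$ for all $i$, and the set $J=\{i:\alpha_i>0\}$ satisfies $q(J)\le48\ell d\nu$.*

**Proof:** We have $\pi^+\ge\nu(1-\eta G)=\nu-\eta\rho$. Mixing with weight $\alpha$ makes every entry at least $\nu-\eta\rho+\alpha/(2d)$. This proves the first claim.

Let $i\in J$. Some $z=(i,u)$ has $\pi^+(z)<\nu\le\pi(z)$. Hence $\hat A(z)>0$ and $x(z)\le\pi(z)\le2\nu$. By (9), $\hat x(z)\le5\nu$, so $b(\hat x(z))\ge B/6$.

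If $z$ was visited, (11) gives $\hat Q(z)\le-B/6+2\ell\le-B/7$. If it was not, $\hat Q(z)=-B$. In both cases $\hat A(z)>0$ implies $\hat V(i)<-B/7$. With $\varphi=\max\{0,-\hat Q-\ell\}$, we obtain
$$\sum_u\pi(i,u)\varphi(i,u)\ge B/7-\ell\ge B/8\qquad(i\in J).$$

On the other hand, $-R_t-\ell\le\sum_{m=t}^{e(t)}b(\hat x(Z_m))$, and each instant $m$ occurs in at most $\ell$ of these sums. So $\hat x\cdot\varphi\le\ell\mu d$ by (11). By (9),
$$x\cdot\varphi\le2\ell\mu d+2\nu^2G\le6\ell\mu d.$$
Therefore $q(J)B/8\le6\ell\mu d$, which is the second claim. $\square$

Our Liapunov function is the convex function
$$\Phi(x)=x\cdot c+\mu\sum_z\log\frac{1+\nu}{x(z)+\nu},\qquad\nabla\Phi(x)=c-b(x).$$
Since $d\log(2/\nu)\le\Lambda$, every RSP $\sigma$ satisfies
$$\lambda_\sigma\le\Phi(x_\sigma)\le\lambda_\sigma+\Lambda\mu.\tag{12}$$

**Lemma 6** *In a good batch, $\Phi(x')-\Phi(x)\le-\dfrac\eta8\,(a^2-\Lambda\mu^2)$.*

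**Proof:** Here $C$ denotes absolute constants that do not depend on $C_0$. We have
$$\pi'(z)-\pi(z)=-\eta\pi(z)\hat A(z)+\alpha_i\big(|U(i)|^{-1}-\pi^+(z)\big).$$
In each state, the last bracket has $\ell_1$-norm at most two and $\ell_2$-norm at most one. Lemmas 4 and 5 give
$$\sum_zq(i)(\pi'(z)-\pi(z))A(z)\le-\frac{\eta a^2}4+18\eta\rho^2+192\eta\ell d^2\rho^2.\tag{13}$$
With $\theta$ as in Lemma 2, they also give
$$\theta^2\le\sum_zq(i)\frac{(\pi'(z)-\pi(z))^2}{\pi(z)}\le2\eta^2\|\hat A\|_x^2+\frac{2q(J)(2d\eta\rho)^2}\nu\le400\eta^2\ell^2d^3(a^2+\rho^2).\tag{14}$$

By convexity,
$$\Phi(x')-\Phi(x)\le(x'-x)\cdot(c-b(x'))=(x'-x)\cdot f+(x'-x)\cdot(b(\hat x)-b(x')).\tag{15}$$
In every coordinate with $x'>0$,
$$\sqrt{x'}\,|b(\hat x)-b(x')|\le B\sqrt{x'}\,\frac{|\hat x-x'|}{\hat x+x'}\le2B\,\big|\sqrt{\hat x}-\sqrt{x'}\big|.$$
Writing $H'=H(x,x')$, we get $\|b(\hat x)-b(x')\|_{x'}\le2B(\nu+H')$. By (10), the last term of (15) is at most $4\mu H'+5BH'^2$.

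Now apply Lemma 2(ii) and (13), using $D\le\ell$, $B\le G$ and $4\ell\mu=\rho$:
$$\Phi(x')-\Phi(x)\le-\frac{\eta a^2}4+C\eta\ell d^2\rho^2+C\ell^4G\theta^2+C\ell\rho\theta.$$
By (14) and $\eta G=1/\Lambda$, the third term is at most $(C/C_0)\eta(a^2+\rho^2)$. The fourth is at most
$$C\eta\ell^2d^{3/2}\rho(a+\rho)\le\frac{\eta a^2}{16}+C\eta\ell^4d^3\rho^2.$$
For large $C_0$ the total is at most $-\eta a^2/8+C\eta\ell^6d^3\mu^2$. The claim follows when $C_0\ge8C$. $\square$

It remains to show that a small value of $a$ implies global optimality. This has to hold even when $\pi$ rarely visits states that $\pi^*$ uses.

**Lemma 7** *In a good batch, $a^2\le2\Lambda\mu^2$ implies $\lambda_\pi\le\lambda^*+3\Lambda\mu$.*

**Proof:** From (9), (11) and $H(\hat x,x)\le\nu$,
$$b(\hat x(z))\ge\frac{\mu}{2(x(z)+\nu)},\qquad x\cdot b(\hat x)\le2\mu d+2\nu^2B\le3\mu d.\tag{16}$$
Call a state *common* if $q(i)\ge\mu/(8D)$, and *rare* otherwise. Since $\nu\le\mu/(8D)$, every pair at a rare state has bonus at least $2D$.

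Let $\sigma$ follow $\pi^*$ in common states and $\pi$ in rare states. Let $z_i$ be the pair chosen by $\pi^*$ in state $i$. The advantage of $c$ under $\pi^*$ vanishes at each $z_i$ and is at most $2D$ elsewhere. So (3) gives
$$x_\sigma\cdot c\le\lambda^*+2D\,q_\sigma(\text{rare states}).$$
The bonuses at rare states pay for the last term, and hence
$$x_\sigma\cdot f\le\lambda^*-\sum_{i\text{ common}}q_\sigma(i)\,b(\hat x(z_i)).$$
Next apply (3) to $f$ and $\pi$. Rare states contribute nothing to $x_\sigma\cdot A$, because $A$ is centred. With (16), this gives
$$\lambda_\pi-\lambda^*\le3\mu d+\sum_{i\text{ common}}q_\sigma(i)\big(|A(z_i)|-b(\hat x(z_i))\big).$$

Fix a common state and let $y=x(z_i)$. Then $|A(z_i)|\le a/\sqrt y$, and $y\ge\mu\nu/(8D)$ because $\pi\ge\nu$.

If $y\ge\nu$, the bracket is at most
$$\frac a{\sqrt y}-\frac\mu{4y}\le\frac{a^2}\mu\le2\Lambda\mu.$$
If $y<\nu$, then $b(\hat x(z_i))\ge B/4$, while
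$$A(z_i)^2\le2\Lambda\mu^2\cdot\frac{8D}{\mu\nu}=16D\Lambda B=\frac{B^2}{16}.$$
In this case the bracket is at most zero. Thus $\lambda_\pi-\lambda^*\le3\mu d+2\Lambda\mu\le3\Lambda\mu$. $\square$

**Theorem 1** *Under Assumption (A), run BNAC with the parameters (6) and any scheduler whose batches satisfy Assumption (B). With probability at least $1-\delta$,*
$$\lambda_{\pi(k)}\le\lambda^*+\epsilon\qquad\text{for all }k_0\le k\le k_1,$$
*and the number of transitions used to reach $\pi(k_0)$ is at most*
$$2nk_0=O\Big(\frac{\Lambda^9\Delta}{\epsilon^4}\Big)=\frac{\Delta}{\epsilon^4}\,\mathrm{poly}\Big(d,\,D,\,\log\frac{2\Delta}{\epsilon\delta}\Big).$$
*If the first $k_1$ batches are all balanced only with probability at least $1-\delta'$, the same holds with probability at least $1-\delta-\delta'$.*

**Proof:** By Lemma 3 and the choice of $L$, the first $k_1$ batches are good with the stated probability. Assume that they are, and put $\Phi_k=\Phi(x_{\pi(k)})-\lambda^*$.

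If $\Phi_k>4\Lambda\mu$, then $\lambda_{\pi(k)}>\lambda^*+3\Lambda\mu$ by (12). Lemma 7 gives $a^2>2\Lambda\mu^2$, and Lemma 6 then gives
$$\Phi_{k+1}\le\Phi_k-\frac{\eta\Lambda\mu^2}8=\Phi_k-\frac{\mu^2}{8G}.$$
If $\Phi_k\le4\Lambda\mu$, Lemma 6 gives $\Phi_{k+1}\le\Phi_k+\mu^2/(8G)\le5\Lambda\mu$.

Since $\Phi_0\le1+\Lambda\mu$, the sequence falls to $4\Lambda\mu$ or below within $k_0$ updates. From then on it stays at most $5\Lambda\mu=\epsilon$. The first claim follows from (12).

Each good batch has at most $2n$ transitions. By (6), $nk_0=O(\ell D^3\Lambda^8\Delta/\epsilon^4)$, and $\ell D^3\le\Lambda$. $\square$

No knowledge of $D$ or $\Delta$ is needed for convergence of the cost actually incurred.

**Corollary 1** *Suppose (A) holds for some $D$, and all batches satisfy (B) for some fixed $\Delta$. In phase $r=2,3,\ldots$, restart BNAC and run it for $k_1$ batches, using $(\epsilon,\delta,D,\Delta)=(1/r,1/r^2,r,r)$ in (6). Then $t^{-1}\sum_{m<t}K_m\to\lambda^*$ with probability one.*

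**Proof:** The parameters are valid for all large $r$. By the Borel-Cantelli lemma, all batches of all sufficiently late phases are good.

In a good batch, the mean incurred cost is within $2\nu+2\sqrt{L/n}\le\epsilon$ of $\lambda_\pi$. The first $k_0$ batches occupy at most a fraction $2\epsilon$ of the phase. By the proof of Theorem 1, the mean cost of phase $r$ is therefore within $4/r$ of $\lambda^*$.

By (6), the length of phase $r$ is of exact order $r^{\gamma_1}(\log r)^{\gamma_2}$ for fixed $\gamma_1,\gamma_2>0$. The current phase is thus a vanishing fraction of the elapsed time, and the claim follows. $\square$

## 6 A Variant with Function Approximation

The inequality behind Theorem 1 does not depend on a look-up table. We show this for the mean dynamics, in which batch averages are replaced by expectations and no bonus is used.

In this section and the next, $A$ is the advantage of $c$. The scheduler starts afresh in each cycle and is otherwise arbitrary. Call it *exact* for $\pi$ if the counts in one cycle satisfy $EN(z)=\pi(z)EN(i)$. The law $EN(\cdot)/E\tau$ is then invariant under $P_\pi$, so it equals $x=x_\pi$. For $x(z)>0$, the limiting Monte Carlo critic is
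$$\bar Q(z)=\frac1{EN(z)}\,E\sum_{t<\tau}1\{Z_t=z\}\sum_{m=t}^{\tau-1}(K_m-\lambda_\pi).$$
Let $\bar A$ be its centred version. Under independent sampling, $\bar A=A$.

**Lemma 8** *Under (A), every exact scheduler satisfies*
$$\langle\bar A,A\rangle_x\ge\tfrac12\|A\|_x^2,\qquad\|\bar A\|_x\le7D\|A\|_x.$$

**Proof:** By (1), $\tau$ has geometric tails. Take expectations in (7). The martingale terms vanish, so $\bar Q=h+Y$, where
$$Y(z)=\frac1{EN(z)}E\sum_{t<\tau}1\{Z_t=z\}Y_t.$$
Thus $\langle\bar A,A\rangle_x=\langle Y,A\rangle_x$, and (8) gives the first bound.

For the second bound, write
$$\|Y\|_x^2=\frac1{E\tau}\sum_{m\ge0}E\sum_{t\ge0}Y(Z_t)A(Z_{t+m})1\{t+m<\tau\}.$$
By Cauchy-Schwarz and (1), the $m$-th term is at most $2^{-\lfloor m/(2D)\rfloor/2}\|Y\|_x\|A\|_x$. These factors sum to at most $7D$, and $\|\bar A\|_x\le\|Y\|_x$. $\square$

Let $\pi_\vartheta$ be a differentiable family of positive RSPs, with scores $\psi=\nabla\log\pi_\vartheta$ and average cost $\lambda(\vartheta)$. The Fisher matrix is $F=\sum_zx(z)\psi(z)\psi(z)^T$. Let $\Pi$ be the orthogonal projection, in $\langle\cdot,\cdot\rangle_x$, onto the span of the components of $\psi$. The natural actor-critic recursion is
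$$\vartheta_{k+1}=\vartheta_k-\eta w_k,\qquad w_k=F^{-1}\sum_zx(z)\psi(z)\bar Q(z),\tag{17}$$
with all quantities evaluated at $\vartheta_k$. A different exact scheduler may be used at each $k$.

**Theorem 2** *Assume (A), and let $\nabla\lambda$ be $M$-Lipschitz. Suppose that along (17),*
$$F\succeq\gamma I,\qquad\|A-\Pi A\|_x\le\epsilon_0,\qquad\sum_z\frac{x_{\pi^*}(z)^2}{x(z)}\le\chi^2,$$
*where $\gamma>0$. Then, with $\eta=\gamma/(196MD^2)$,*
$$\frac1k\sum_{j<k}\big(\lambda(\vartheta_j)-\lambda^*\big)\le\chi\Big(\frac2{\sqrt{\eta k}}+20D\epsilon_0\Big).$$

**Proof:** Let $a_k=\|A\|_x$ at $\vartheta_k$. The scores are centred, so $\psi^Tw_k=\Pi\bar A$. By (3), $\nabla\lambda=\sum_zx(z)\psi(z)A(z)$. Lemma 8 gives
$$\nabla\lambda^Tw_k=\langle A,\bar A\rangle_x-\langle A-\Pi A,\bar A\rangle_x\ge\frac{a_k^2}2-7D\epsilon_0a_k,\qquad\gamma|w_k|^2\le49D^2a_k^2.$$
Using smoothness and $7D\epsilon_0a_k\le a_k^2/8+98D^2\epsilon_0^2$, we obtain
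$$\lambda(\vartheta_{k+1})\le\lambda(\vartheta_k)-\frac{\eta a_k^2}4+98\eta D^2\epsilon_0^2.$$
Hence $k^{-1}\sum_{j<k}a_j^2\le4/(\eta k)+392D^2\epsilon_0^2$. By (3) and Cauchy-Schwarz, $\lambda(\vartheta_j)-\lambda^*\le\chi a_j$, and the claim follows. $\square$

The hypotheses of Theorem 2 are of the kind used under independent sampling, cf. (Agarwal *et al.*, 2021). Unlike Theorem 1, it assumes coverage and exact expectations. In return, the number of states does not enter explicitly.

## 7 Counterexamples

### 7.1 Removing the Bonus

**Proposition 1** *There are a two-state MDP, a positive initial policy and exact schedulers with the following property. For every $\eta\in(0,1/2]$ and every floor $\nu\in[0,1/10]$, the update (5) with $\bar A$ in place of $\hat A$ converges to a policy of average cost at least $\lambda^*+1/30$.*

**Proof:** Both states have actions $0$ and $1$.

- In state $1=i_0$, the actions cost $1/10$ and $0$ respectively, and the next state is $2$.
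- In state $2$, they cost $0$ and $1$ respectively, and the next state is $1$ or $2$ with equal probability.

Thus $\lambda^*=0$. Write $p_i=\pi(i,1)$ and start from $p_1=p_2=1/10$.

Suppose that $p_1\le p_2\le1/10$. The scheduler draws one uniform number $\omega\in[0,1]$ per cycle. It plays action $1$ in state $1$ if $\omega\le p_1$. It plays action $1$ on the first two visits to state $2$ if $\omega\le r=4p_2/3$. Otherwise it plays action $0$. A cycle contains on average two visits to state $2$, of which $3r/2=2p_2$ use action $1$. So the scheduler is exact.

The expected remaining length of a cycle depends only on the state, so the term $\lambda_\pi$ does not affect $\bar A$. The mean costs to the end of the cycle from $(1,1)$, $(1,0)$, $(2,1)$ and $(2,0)$ are
$$\frac32,\qquad\frac1{10}+\frac32\,\frac{r-p_1}{1-p_1},\qquad\frac43,\qquad0,$$
respectively. Hence
$$\bar A(1,1)=\frac75-2p_2+\frac{p_1}{10},\qquad\bar A(2,1)=\frac43(1-p_2).$$
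For $p_1\le p_2\le1/10$, we have $3/2\ge\bar A(1,1)\ge\bar A(2,1)\ge6/5$.

The update is $p_i\leftarrow\max\{\nu,\,p_i(1-\eta\bar A(i,1))\}$. It preserves $p_1\le p_2\le1/10$ and drives both probabilities to $\nu$. The limiting cost is $(1-\nu)/30+2\nu/3\ge1/30$. $\square$

Here the true advantages are $A(1,1)=-(1-p_1)/10$ and $A(2,1)=1-p_2$. Under independent sampling, the same update with $\nu=0$ therefore converges to the optimal policy.

### 7.2 Changing the Update Direction

For convenience we allow real-valued costs in this subsection.

**Proposition 2** *Let $y$ be a positive law on a set of pairs, with conditional policy $\pi$, and let $W\ne0$ be centred. Let $v$ be any centred function with $\langle v,W\rangle_y>0$. There are an MDP, consisting of these pairs and a reference state with one action, and an exact scheduler for $\pi$, such that on these pairs*
$$x_\pi=y/2,\qquad\bar Q=W,\qquad A\text{ is a positive multiple of }v.$$
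*Moreover $\lambda_\pi=0$, and $\bar Q=0$ at the reference state.*

**Proof:** Let $A=\langle v,W\rangle_y\,v/\|v\|_y^2$ and $A^\perp=W-A$. The MDP has a parameter $\beta\in(0,1)$.

From $i_0$, the chain stays at $i_0$ with probability $\beta$. From any other pair, it moves to $i_0$ with probability $1-\beta$. In all remaining cases, the next state is drawn from the state marginal of $y$. The cost is $0$ at $i_0$ and $A(z)$ elsewhere. Then $x_\pi=y/2$ on the given pairs, $\lambda_\pi=0$, $h=0$, and the advantage is $A$.

On leaving $i_0$, the scheduler draws a uniform phase $\phi\in[0,2\pi)$. At step $t$ of the excursion it uses the probabilities $\pi(1+g_t)$, where
$$g_t=\alpha\big(A\cos(\omega t+\phi)+A^\perp\sin(\omega t+\phi)\big).$$
Here $\alpha>0$ is fixed so that $\alpha(|A|+|A^\perp|)\le1$. Averaging over $\phi$ shows that the scheduler is exact, and that $\bar Q=0$ at $i_0$.

Given $\phi$, the mean cost at step $t$ of the excursion is $\alpha\|A\|_y^2\cos(\omega t+\phi)$. Given that the pair at step $t$ is $z$, the phase has density $(1+g_t(z))/(2\pi)$. Therefore
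$$\bar Q=A+\frac{\alpha^2\|A\|_y^2}2\sum_{m\ge1}\beta^m\big(A\cos m\omega-A^\perp\sin m\omega\big).$$
Let $\zeta=-2\mathrm i/(\alpha^2\|A\|_y^2)$, and choose $\beta e^{\mathrm i\omega}=\zeta/(1+\zeta)$. This number has modulus in $(0,1)$, because $\zeta$ is purely imaginary and non-zero. Then $\sum_{m\ge1}(\beta e^{\mathrm i\omega})^m=\zeta$, and so $\bar Q=A+A^\perp=W$. $\square$

Consider any rule, linear or not, that computes a centred direction $w$ from $(x_\pi,\lambda_\pi,\bar Q)$. It receives the same input in all the instances of Proposition 2. If it never increases the cost to first order, then $\langle w,v\rangle_y\le0$ whenever $\langle v,W\rangle_y>0$. This forces $w$ to be a non-negative multiple of $-W$.

The natural gradient is thus the only direction that is safe for all MDPs and all exact schedulers. Ordinary softmax gradients, Euclidean gradients on the simplex and small steps towards the greedy policy can each increase the cost.

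## 8 Conclusions

We have shown that a Monte Carlo actor-critic algorithm can reach a globally near-optimal policy in polynomially many transitions without independent, or even random, actions. It is enough that the action counts in each state match the policy. The natural gradient guarantees descent under any ordering of the actions, and a count bonus inside the returns turns descent into global convergence. The counterexamples show what goes wrong when either ingredient is removed.

Several questions remain open. We do not know whether adversarial ordering carries any statistical price, and in particular whether $\epsilon^{-4}$ can be lowered to $\epsilon^{-2}$ for an algorithm of this type. It would be useful to replace Assumption (A) by a bound on the diameter of the MDP. A finite-sample form of Theorem 2 for large state spaces would need a balance condition stated in terms of features.
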